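# SUMMABLE DUAL SOLUTIONS FOR CONVEX PROBLEMS OF BOLZA IN SEVERAL VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\int_\Omega[f(\nabla u)+k(x,u)]\,dx$ over scalar functions on a bounded convex domain. Here $f$ is any lower semicontinuous convex function which is finite on some open set, and $k$ is finite, convex in $u$ and summable in $x$. When the infimum is finite, the dual problem is shown to have a solution which is a summable vector field, and not just a measure. This holds for free boundary values, for a finite, summable, convex boundary cost if the domain is uniformly convex, and for Dirichlet data satisfying a bounded slope condition with slopes interior to the domain of $f$. Minimizers therefore satisfy the Euler–Lagrange equation without a singular term. The proof rests on a theorem about vector measures which treats all convex integrands at once. In three or more variables, the dual solutions need not obey any linear $L^1$ estimate.

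**Introduction.** Rockafellar [19] proved that the dual of a convex problem of Bolza has an absolutely continuous solution under two hypotheses. One is a summability condition, called $(D_0)$, which excludes state constraints. The other is an interiority condition on the endpoints. The Lagrangian need not be differentiable, and the velocity may be constrained. Separation yields a multiplier in the dual of $L^\infty$, and the substance of the theorem is that this multiplier has no singular part.

For multiple integrals the separation argument survives [10], and it produces a dual solution which is a measure. The second step does not carry over. In one variable the adjoint equation prescribes the derivative of the multiplier. In several variables it prescribes only the divergence, and a measure carried by a curve can have divergence zero. When the gradient is constrained, the Euler–Lagrange equation is thus obtained only up to a singular term.

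Theorem 1 below removes this term for scalar problems on convex domains, under the boundary conditions listed in the abstract. The data need only be summable, as in [19], and no smoothness, symmetry, strict convexity or growth is required of $f$. The reason is Theorem 2, whose hypotheses mention no integrand. On a convex domain, a vector measure with summable divergence and no flux through the boundary can be replaced by a summable field having the same divergence, without increasing *any* convex integral.

The earlier results known to us concern more special integrands. For finite $f$, see Degiovanni and Marzocchi [7]. Koch and Kristensen [14] consider extended-valued integrands which are essentially smooth and superlinear, without lower order terms. Brezis [2] found the multiplier in elastoplastic torsion under a constant load. For the Born–Infeld integrand, see [4] and [6]. When $f$ is the indicator of a ball, the dual solution is the flow of Monge's transport problem, and its absolute continuity is a basic theorem of that subject [8], [11], [21]. Dweik and Santambrogio [9] treated sources on the boundary of a uniformly convex domain, for the Euclidean norm and for strictly convex norms in the plane. These transport arguments use the straightness of the flow lines, which is lost for general $f$. Closest in generality is the theorem of Łasica and Rybka [16], which admits every convex integrand of linear growth on a convex domain but concerns the singular part of a gradient.

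One might expect to prove Theorem 1 by bounding the $L^1$ norm of the dual solution by that of its divergence. Theorem 3 shows that such a bound is false in three or more variables. We argue instead that whatever concentrates in a suitable approximating sequence has divergence zero, and so may be discarded.

Several ingredients are borrowed. The identity in §2 is a weighted form of the Reilly–Grisvard identity [12], [18], versions of which have been applied to nonlinear fluxes in [5]. The construction in §3 is a nonlinear partial balayage [13], used as a Calderón–Zygmund decomposition and estimated with test functions of the kind in [3]. The barriers in §5 follow the Hilbert–Haar method.

## 1. Statement of the main theorems

Let $\Omega$ be a nonempty, bounded, open, convex subset of $R^n$, $n\ge2$, with outer normal $\nu$ and surface measure $S$. We call $\Omega$ *uniformly convex* if its closure is an intersection of closed balls of one radius. Consider

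$$\Phi(u)=\int_\Omega[f(\nabla u)+k(x,u)]\,dx+\int_{\partial\Omega}l(x,u)\,dS.\tag{1.1}$$

A function $u\in W^{1,1}(\Omega)$ is *admissible* if the three integrands are summable. The following conditions are always assumed.

**(A)** *$f:R^n\to R\cup\{+\infty\}$ is convex and lower semicontinuous, and $\operatorname{dom}f$ has nonempty interior.*

**(B)** *$k(x,t)$ and $l(x,t)$ are finite, convex in $t\in R$, and summable in $x$ for each $t$.*

Condition (B) is the counterpart of $(D_0)$.

For an $R^n$-valued measure $q$ on $\bar\Omega$, let $\operatorname{Div}q$ be its distributional divergence on all of $R^n$. Thus $\operatorname{Div}q=s\,dx+h\,dS$ means that

$$\int_{\bar\Omega}\nabla\zeta\cdot dq+\int_\Omega s\zeta\,dx+\int_{\partial\Omega}h\zeta\,dS=0\quad\text{for all }\zeta\in C^\infty(R^n).\tag{1.2}$$

Summable fields are identified with the measures they define, and for them (1.2) extends to Lipschitz $\zeta$. Let $A^1$ be the space of $p\in L^1(\Omega;R^n)$ for which (1.2) holds with summable $s$ and $h$. We then write $s=\operatorname{div}p$ and $h=-p\cdot\nu$. With stars denoting conjugates, the dual functional on $A^1$ is

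$$\Psi(p)=\int_\Omega[f^*(p)+k^*(x,\operatorname{div}p)]\,dx+\int_{\partial\Omega}l^*(x,-p\cdot\nu)\,dS.$$

For prescribed boundary values $\varphi$ we use a bounded slope condition.

**(C)** *There is a compact convex set $K_0\subset\operatorname{int}\operatorname{dom}f$ with the following property. For each $y\in\partial\Omega$ there are affine functions $a_y^-,a_y^+$ with gradients in $K_0$ such that $a_y^-\le\varphi\le a_y^+$ on $\partial\Omega$, with equality at $y$.*

For instance, $\varphi=0$ satisfies (C) if $0\in\operatorname{int}\operatorname{dom}f$. Under (C), the function $u_0=\inf_y a_y^+$ extends $\varphi$ to $R^n$, and $\nabla u_0\in K_0$ almost everywhere. The dual functional is now

$$\Psi_\varphi(p)=\int_\Omega[f^*(p)+k^*(x,\operatorname{div}p)-p\cdot\nabla u_0-u_0\operatorname{div}p]\,dx.$$

It is defined on the space $B^1$ of summable fields whose distributional divergence in $\Omega$ is summable.

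**THEOREM 1.** (a) *Suppose that $l=0$ or that $\Omega$ is uniformly convex. If the infimum of $\Phi$ over admissible functions is finite, then*

$$\inf\Phi=-\min_{p\in A^1}\Psi(p).$$

(b) *Suppose that $l=0$ and* (C) *holds. If the infimum of $\Phi$ over admissible functions with trace $\varphi$ is finite, then*

$$\inf_{u|_{\partial\Omega}=\varphi}\Phi=-\min_{p\in B^1}\Psi_\varphi(p).$$

*In both cases the dual minimum is attained, and the primal infimum is unchanged if $u$ is required to be Lipschitz.*

**COROLLARY 1.** *In either case there is a field $p$, in $A^1$ or $B^1$ respectively, such that every minimizer $u$ satisfies*

$$p\in\partial f(\nabla u),\qquad\operatorname{div}p\in\partial k(x,u)\quad\text{a.e. in }\Omega,\tag{1.3}$$

*and in case* (a) *also $-p\cdot\nu\in\partial l(x,u)$ a.e. on $\partial\Omega$. Conversely, a Lipschitz competitor satisfying these conditions with some such $p$ is a minimizer.*

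To state the underlying result, let $G$ be a proper, lower semicontinuous, convex function on $R^n$. Its recession function $\hat G$ is the support function of $\operatorname{dom}G^*$. For a measure $q$ on $\bar\Omega$ with Lebesgue decomposition $q^a\,dx+q^s$, put

$$I_G(q)=\int_\Omega G(q^a)\,dx+\int_{\bar\Omega}\hat G\Big(\frac{dq^s}{d|q^s|}\Big)\,d|q^s|.$$

This functional is weak* lower semicontinuous.

**THEOREM 2.** *Let $q$ be an $R^n$-valued measure on $\bar\Omega$ with $\operatorname{Div}q=s\,dx+h\,dS$, where $s$ and $h$ are summable.*

(a) *If $h=0$ or $\Omega$ is uniformly convex, there is a field $p\in L^1(\Omega;R^n)$ such that $\operatorname{Div}p=\operatorname{Div}q$ and*

$$\int_\Omega G(p)\,dx\le I_G(q)$$

*simultaneously for all proper, lower semicontinuous, convex $G$.*

(b) *In every case there are a field $p\in L^1(\Omega;R^n)$ and a measure $p'$ on $\bar\Omega$ such that $\operatorname{Div}(p+p')=\operatorname{Div}q$, $\operatorname{div}p=s$ in $\Omega$, and, for all such $G$,*

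$$\int_\Omega G(p)\,dx+I_{\hat G}(p')\le I_G(q).\tag{1.4}$$

In the plane, this gives an existence theorem without superlinear growth. The case of a strictly convex norm is in [9].

**COROLLARY 2.** *Let $\Omega\subset R^2$ be uniformly convex, and let $\varphi$ be absolutely continuous on $\partial\Omega$. Let $G$ be lower semicontinuous and convex, with $G(\xi)\ge c|\xi|-C$ for some $c>0$. If $\int_\Omega G(\nabla v)\,dx$ is finite for some $v\in W^{1,1}(\Omega)$ with trace $\varphi$, then it attains its minimum among such functions.*

*Proof.* Rotation through a right angle identifies gradients of $W^{1,1}$ functions with summable fields having divergence zero in $\Omega$. Under this identification, $\operatorname{Div}$ is, up to sign, the derivative of the trace along $\partial\Omega$. Let $q$ be a weak* cluster point of the rotated gradients of a minimizing sequence. Apply lower semicontinuity and Theorem 2(a), rotate back, and adjust the additive constant. ∎

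Theorem 2 is proved in §4, after two propositions on smooth problems in §2 and §3. In §5 the Dirichlet condition is replaced by a summable boundary multiplier, and §6 completes the proof of Theorem 1. The limits of the theorem are examined in §7.

## 2. A quadratic inequality

Call $F\in C^\infty(R^n)$ *regular* if $cI\le\nabla^2F\le CI$ for some positive $c$ and $C$. No estimate in Propositions 1 and 2 depends on these constants.

In §2 and §3, $D=\{\psi>0\}$ is nonempty, where $\psi\in C^\infty(R^n)$ and, for some $\kappa\ge0$ and $R>0$,

$$\nabla^2\psi\le-\kappa I\ \text{ on }R^n,\qquad |x|,\ \psi,\ |\nabla\psi|\le R\ \text{ on }D.\tag{2.1}$$

Thus $D$ is smooth, bounded and convex. We treat two settings together, each with a measure $m$ and a weight $W$:

- **(I)** $m=dx$ on $D$, and $W=1$.
- **(II)** $m=dx+dS$ on $\bar D$, and $W=\kappa+\psi^2$.

A *flux with source $g$* is a field $p=\nabla F(\nabla u)$ on $D$, with $F$ regular and $u\in C^\infty(\bar D)$, such that $\operatorname{Div}p=gm$. In setting (I) this includes the condition $p\cdot\nu=0$.

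We shall use the following classical fact; see [15, Chapter 10] and [17], together with Schauder theory.

**(R)** *Let $F$ be regular, and let $b_1,b_2$ be smooth and bounded on $\bar D\times R$. Every weak solution $v\in W^{1,2}(D)$ of*

$$\operatorname{div}\nabla F(\nabla v)=b_1(x,v)\ \text{ in }D,\qquad-\nabla F(\nabla v)\cdot\nu=b_2(x,v)\ \text{ on }\partial D$$

*belongs to $C^\infty(\bar D)$.*

**PROPOSITION 1.** *There is a constant $C_0$, depending only on $R$, such that every flux $p$ with source $g$ satisfies*

$$\int_DW|p|^2\,dx\le C_0\int g^2\,dm.$$

*Proof.* The Jacobian matrix of $p$ is $\nabla p=AB$, where $A=\nabla^2F(\nabla u)$ is positive definite and $B=\nabla^2u$ is symmetric. Hence

$$\operatorname{tr}\big((\nabla p)^2\big)=\operatorname{tr}\big((A^{1/2}BA^{1/2})^2\big)\ge0.$$

Put $s=\operatorname{div}p$ and $Y=sp-(p\cdot\nabla)p$. For smooth $\chi$, differentiation gives

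$$\operatorname{div}\big(\chi Y+(p\cdot\nabla\chi)p\big)=\chi\big[s^2-\operatorname{tr}\big((\nabla p)^2\big)\big]+2s\,p\cdot\nabla\chi-Q(p),$$

where $Q(z)=-z\cdot(\nabla^2\chi)z$. If $\chi\ge0$, it follows that

$$\int_DQ(p)\le\int_D(\chi s^2+2s\,p\cdot\nabla\chi)-\int_{\partial D}\big[\chi\,Y\cdot\nu+(p\cdot\nabla\chi)(p\cdot\nu)\big]\,dS.\tag{2.2}$$

In setting (I), $p$ is tangent to $\partial D$. Differentiating $p\cdot\nu=0$ along $p$ gives $Y\cdot\nu=p\cdot(p\cdot\nabla)\nu$, which is nonnegative because $D$ is convex. With $\chi=(R^2-|x|^2)/2$, inequality (2.2) yields

$$\int_D|p+sx|^2\le\int_D(\chi+|x|^2)s^2\le R^2\int_Ds^2.$$

Hence $\|p\|_2\le2R\|s\|_2$.

In setting (II), let $\theta=1+(R^2-|x|^2)/2$ and $\chi=\psi\theta/(\psi+\theta)$. Then

$$Q(z)=\frac{-\theta^2\,z\cdot(\nabla^2\psi)z+\psi^2|z|^2}{(\psi+\theta)^2}+\frac{2\,[z\cdot(\theta\nabla\psi-\psi\nabla\theta)]^2}{(\psi+\theta)^3},$$

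$$\nabla\chi=\frac{\theta(\theta\nabla\psi-\psi\nabla\theta)}{(\psi+\theta)^2}+\frac{\psi\nabla\theta}{\psi+\theta}.$$

Consequently $W|z|^2+(z\cdot\nabla\chi)^2\le C(R)\,Q(z)$. On $\partial D$ we have $\chi=0$ and $\nabla\chi=-|\nabla\psi|\nu$, so the boundary contributes at most $R\int(p\cdot\nu)^2dS$ to (2.2). By Young's inequality, the term $2s\,p\cdot\nabla\chi$ is at most $\frac12Q(p)+2C(R)s^2$. The assertion follows. ∎

## 3. Decomposition of a flux

The next result changes a flux on a small set so that Proposition 1 can be applied when only the $L^1$ norm of the source is controlled.

**PROPOSITION 2.** *Let $p$ be a flux with source $g$, let $\lambda>0$, and put $\delta=\int(|g|-\lambda/2)_+\,dm$. There are a field $\tilde p\in L^2(D;R^n)$ and a measurable set $E\subset D$ such that*

$$\tilde p=p\ \text{ a.e. outside }E,\qquad|E|\le2\delta/\lambda,\tag{3.1}$$

$$\int_DW|\tilde p|^2\,dx\le C_0\lambda\int|g|\,dm,\tag{3.2}$$

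$$\Big|\int_D(\tilde p-p)\cdot\nabla\zeta\,dx\Big|\le2\delta\sup_D|\zeta|\quad\text{for all smooth }\zeta.\tag{3.3}$$

*Proof.* Write $p=\nabla F(\nabla u)$. For $0<\varepsilon\le1$, let $v_\varepsilon$ minimize

$$\int_DF(\nabla v)\,dx+\lambda\varepsilon\int\log\cosh\frac{v-u}{\varepsilon}\,dm$$

over $W^{1,2}(D)$. These functionals are uniformly coercive, and comparison with $u$ bounds the $v_\varepsilon$ in $W^{1,2}$. By (R), the field $p_\varepsilon=\nabla F(\nabla v_\varepsilon)$ is a flux with source

$$g_\varepsilon=\lambda\tanh\big((v_\varepsilon-u)/\varepsilon\big).$$

Since $\nabla F$ is monotone and $g_\varepsilon$ is an increasing function of $v_\varepsilon-u$,

$$\int(g_\varepsilon-g)g_\varepsilon\,dm=-\int_D(p_\varepsilon-p)\cdot\nabla g_\varepsilon\,dx\le0.$$

Thus $\int g_\varepsilon^2\,dm\le\lambda\int|g|\,dm$, and $p_\varepsilon$ satisfies (3.2) by Proposition 1.

Along a sequence $\varepsilon\to0$, the $v_\varepsilon$ converge in $L^2(m)$ and $m$-a.e. to some $v\in W^{1,2}$, and the $g_\varepsilon$ converge weak* to some $\tilde g\in L^\infty(m)$. The gradients converge strongly, because

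$$c\|\nabla v_\varepsilon-\nabla v_{\varepsilon'}\|_2^2\le\int_D(p_\varepsilon-p_{\varepsilon'})\cdot\nabla(v_\varepsilon-v_{\varepsilon'})\le2\lambda\int|v_\varepsilon-v_{\varepsilon'}|\,dm.$$

Hence $\tilde p=\nabla F(\nabla v)$ satisfies (3.2), and $\operatorname{Div}\tilde p=\tilde gm$.

Put $w=v-u$, $\tau=\tilde p-p$ and $E=\{x\in D:w\ne0\}$. Then $\tau=0$ a.e. outside $E$, $\tau\cdot\nabla w\ge0$, and $\tilde g=\pm\lambda$ where $\pm w>0$. In the identity

$$\int_D\tau\cdot\nabla\eta\,dx=\int(g-\tilde g)\eta\,dm,\qquad\eta\in W^{1,2}(D),$$

take $\eta=\pm\zeta\min\{(\pm w)_+/t,1\}$, with $\zeta\ge0$ smooth. The term containing $\tau\cdot\nabla w$ is nonnegative. Dropping it and letting $t\downarrow0$, we obtain

$$\pm\int_{\{\pm w>0\}}\tau\cdot\nabla\zeta\,dx\le\int_{\{\pm w>0\}}(\pm g-\lambda)\zeta\,dm.\tag{3.4}$$

For $\zeta=1$ this gives

$$\lambda\,m\{w\ne0\}\le\int_{\{w\ne0\}}|g|\,dm\le\tfrac\lambda2\,m\{w\ne0\}+\delta,$$

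which proves (3.1). For general $\zeta$, apply (3.4) to $\sup_D|\zeta|+\zeta$ and to $\sup_D|\zeta|-\zeta$. The result is

$$\Big|\int_{\{\pm w>0\}}\tau\cdot\nabla\zeta\,dx\Big|\le2\sup_D|\zeta|\int_{\{\pm w>0\}}(|g|-\lambda)_+\,dm.$$

Adding these two inequalities gives (3.3). ∎

## 4. Removal of singular parts

**Proof of Theorem 2.** We use setting (I) if $h=0$, and setting (II) otherwise. Fields are extended by zero outside their domains. Let $\mathcal G$ be the set of Lipschitz convex functions on $R^n$ vanishing at $0$. For $G\in\mathcal G$, the quotient $G(tz)/t$ tends to $\hat G(z)$ as $t\to\infty$, uniformly for $|z|=1$.

*Step 1. Smooth domains and sources.* Assume $0\in\Omega$. We can write $\Omega=\{\psi>0\}$, where $\psi+\kappa|x|^2/2$ is finite and concave on $R^n$. If $\bar\Omega$ is an intersection of balls $\bar B(a,r)$, take $\psi=\inf_a(r^2-|x-a|^2)/2$ and $\kappa=1$. Otherwise take $1-\psi$ to be the gauge of $\Omega$, and $\kappa=0$.

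By mollifying $\psi$ and adding small constants, we get smooth $\psi_j$, positive on $\bar\Omega$, which converge locally uniformly to $\psi$. The domains $D_j=\{\psi_j>0\}$ converge to $\Omega$ in the Hausdorff metric and satisfy (2.1) with one $R$. Let $m_j$ and $W_j$ be the corresponding measures and weights.

Approximate $s$ in $L^1$ by functions in $C_c^\infty(\Omega)$ having the same integral. In setting (II), carry $h\,dS$ to $\partial D_j$ by radial projection, and approximate the resulting density within $1/j$ in $L^1$ by a smooth function having the same integral. The projections are uniformly bi-Lipschitz and converge uniformly to the identity. We thus obtain sources $g_j$, with smooth interior and boundary parts, such that $\int g_j\,dm_j=0$, the integrals $\int|g_j|\,dm_j$ are bounded, $g_jm_j\to\operatorname{Div}q$ weak*, and

$$\delta(\lambda):=\sup_j\int(|g_j|-\lambda/2)_+\,dm_j\to0\quad\text{as }\lambda\to\infty.\tag{4.1}$$

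*Step 2. Comparison fields.* Let $\bar q_j$ be a mollification of $q$, with radius tending to $0$ and support in $D_j$. The inequality $G(z+z')\le G(z)+\hat G(z')$ and Jensen's inequality give

$$\int G(\bar q_j)\,dx\le I_G(q),\qquad G\in\mathcal G.$$

The measures $\sigma_j=g_jm_j-\operatorname{Div}\bar q_j$ are bounded, have total mass zero and tend weak* to $0$. By the Arzelà–Ascoli theorem,

$$\omega_j:=\sup\Big\{\int\zeta\,d\sigma_j:\operatorname{Lip}\zeta\le1\Big\}\to0.$$

A Neumann problem provides $e_j\in L^2(D_j;R^n)$ with $\operatorname{Div}e_j=\sigma_j$. Let $V_j$ be the space of $z\in L^2(D_j;R^n)$ with $\operatorname{Div}z=0$. Its orthogonal complement consists of the gradients of $W^{1,2}$ functions, so its annihilator in $L^\infty$ consists of the gradients of Lipschitz functions. By the Hahn–Banach theorem and the convexity of $D_j$, the $L^1$ distance from $e_j$ to $V_j$ is $\omega_j$.

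There are therefore fields $q_j\in L^2(D_j;R^n)$ with $\operatorname{Div}q_j=g_jm_j$ and $\|q_j-\bar q_j\|_1\to0$. They satisfy

$$\limsup_j\int G(q_j)\,dx\le I_G(q),\qquad G\in\mathcal G.\tag{4.2}$$

*Step 3. Replacement by fluxes.* The set $\mathcal G$ is separable in the norm $\sup|G(z)|/(1+|z|)$, since these quotients extend continuously to the radial compactification of $R^n$. Using mollification, choose a dense sequence $G_i$ of smooth members with bounded Hessians, starting with $G_1(z)=\sqrt{1+|z|^2}-1$.

Take $\varepsilon_j>0$ with $\varepsilon_j\|q_j\|_2^2\le1/j$. Let $p_j$ minimize the continuous, convex, coercive functional

$$\max_{i\le j}\int_{D_j}[G_i(z)-G_i(q_j)]\,dx+\varepsilon_j\|z\|_2^2$$

over $z\in q_j+V_j$. Comparison with $q_j$ gives $\int G_i(p_j)\le\int G_i(q_j)+1/j$ for $i\le j$. The case $i=1$ bounds $p_j$ in $L^1$. Density and (4.2) then give

$$\limsup_j\int G(p_j)\,dx\le I_G(q),\qquad G\in\mathcal G.\tag{4.3}$$

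By the formula for the subdifferential of a maximum, there are weights $\alpha_i\ge0$ with sum $1$ such that $\nabla H_j(p_j)$ is orthogonal to $V_j$, where

$$H_j(z)=\sum_{i\le j}\alpha_iG_i(z)+\varepsilon_j|z|^2.$$

So $\nabla H_j(p_j)=\nabla u_j$ for some $u_j\in W^{1,2}(D_j)$, and $p_j=\nabla H_j^*(\nabla u_j)$. The function $H_j^*$ is regular. By (R), $p_j$ is a flux with source $g_j$.

*Step 4. Passage to the limit.* The Kadec–Pełczyński splitting lemma [1, §5.2] applies to any bounded sequence in $L^1$ of a finite measure. It provides a subsequence and sets $Z_j\subset D_j$, with $|Z_j|\to0$, such that the fields $(1-1_{Z_j})p_j$ are uniformly integrable. We may assume that

$$(1-1_{Z_j})p_j\to p\ \text{ weakly in }L^1,\qquad1_{Z_j}p_j\to p'\ \text{ weak* as measures}.$$

Both limits are carried by $\bar\Omega$, and $\operatorname{Div}(p+p')=\operatorname{Div}q$.

For $G\in\mathcal G$ and each $\eta>0$, we have $G\ge\hat G-\eta|\cdot|-C_\eta$. Split the integral in (4.3) over $Z_j$ and its complement. Lower semicontinuity on each part gives (1.4) for $G\in\mathcal G$, and hence for every Lipschitz convex $G$. A general $G$ is the increasing limit of its infimal convolutions with $N|\cdot|$, and their recession functions increase to $\hat G$. Monotone convergence proves (1.4) in general.

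*Step 5. The concentrated part has no divergence.* Let $\zeta$ be smooth. Unless the hypothesis of (a) holds, assume that it has compact support in $\Omega$. In either case $|\nabla\zeta|^2\le CW_j$ on $D_j$, with $C$ independent of $j$.

Fix $\lambda$, and let $\tilde p_j$ and $E_j$ be given by Proposition 2. Then

$$1_{Z_j}p_j=(p_j-\tilde p_j)+1_{Z_j\cup E_j}\,\tilde p_j-1_{E_j\setminus Z_j}\,p_j.$$

Integrate each of the three terms against $\nabla\zeta$. By (3.3), the first contributes at most $C\delta(\lambda)$ in absolute value. By (3.1), (3.2) and the Schwarz inequality, the second contributes at most

$$C\lambda^{1/2}\big(|Z_j|+2\delta(\lambda)/\lambda\big)^{1/2}.$$

The third contributes at most $C\gamma(2\delta(\lambda)/\lambda)$, where $\gamma$ is a modulus of uniform integrability for $(1-1_{Z_j})p_j$. Letting $j\to\infty$, we find

$$\Big|\int\nabla\zeta\cdot dp'\Big|\le C\Big[\delta(\lambda)+\delta(\lambda)^{1/2}+\gamma\big(2\delta(\lambda)/\lambda\big)\Big],$$

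with $C$ independent of $\lambda$. By (4.1), the right side tends to $0$ as $\lambda\to\infty$.

It follows that $\operatorname{div}p=s$ in $\Omega$, which completes (b). Under the hypothesis of (a) we have $\operatorname{Div}p'=0$, so $\operatorname{Div}p=\operatorname{Div}q$. Linear test functions show that the vector $p'(\bar\Omega)$ is zero. Hence $I_{\hat G}(p')\ge\hat G(0)=0$, and (a) follows from (1.4). ∎

## 5. A multiplier for the boundary condition

Assume (C), and let $d$ be the diameter of $\Omega$. Choose $\eta>0$ so that $K_1=K_0+\bar B(0,\eta)$ lies in $\operatorname{int}\operatorname{dom}f$, and let $M$ exceed the Lipschitz constant of $f$ on $K_1$. For a compact convex $K$ with $K_1\subset K\subset\operatorname{int}\operatorname{dom}f$, let $f_K$ equal $f$ on $K$ and $+\infty$ elsewhere.

**PROPOSITION 3.** *For each such $K$ and each $\lambda>0$, there are a Lipschitz function $b$, equal to $\varphi$ on $\partial\Omega$, and a bounded measurable field $z$ with $z\in\partial f_K(\nabla b)$ a.e., such that*

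$$\int_\Omega z\cdot\nabla w\,dx\ge\lambda\int_\Omega w\,dx-(M+\lambda d)\int_{\partial\Omega}w\,dS\tag{5.1}$$

*for all Lipschitz $w\ge0$.*

*Proof.* Let $y_i$ be a dense sequence in $\partial\Omega$, and let $\nu_i$ be an outer unit normal at $y_i$. Put $\xi_i=\nabla a_{y_i}^+$ and $t_i(x)=\nu_i\cdot(y_i-x)$, so that $0\le t_i\le d$ on $\bar\Omega$.

For $t\in[0,d]$, let $c(t)=M+\lambda(d-t)$, and let $r_i(t)$ be the largest maximizer of

$$r\mapsto c(t)r-f_K(\xi_i-r\nu_i).$$

Then $r_i$ is nonincreasing, and $\eta\le r_i\le\operatorname{diam}K$ by the choice of $M$. Since $\xi_i\in\operatorname{int}K$, the chain rule for subgradients gives vectors

$$z_i(t)\in\partial f_K(\xi_i-r_i(t)\nu_i),\qquad z_i(t)\cdot\nu_i=-c(t),$$

which we select measurably in $t$. The subgradient inequality at the points of $\bar B(\xi_i,\eta)$ shows that $\eta|z_i|\le\operatorname{osc}_Kf+(M+\lambda d)\operatorname{diam}K$. Thus $|z_i|\le P$ for some $P$ independent of $i$ and $t$.

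Define

$$b_i(x)=a_{y_i}^+(x)+\int_0^{t_i(x)}r_i(t)\,dt,\qquad X_i(x)=z_i(t_i(x)),\qquad b=\inf_ib_i.$$

The $b_i$ are concave and equi-Lipschitz, and $X_i\in\partial f_K(\nabla b_i)$ a.e. On $\partial\Omega$ we have $b_i\ge\varphi+\eta t_i$ and $b_i(y_i)=\varphi(y_i)$. Hence $b$ is Lipschitz and equals $\varphi$ there.

The component of $X_i$ along $\nu_i$ has divergence $-\lambda$. The remaining component depends only on $t_i$ and has divergence zero. Smoothing the latter in $t_i$, applying the divergence theorem and passing to the limit, we get

$$\int_\Omega X_i\cdot\nabla w\ge\lambda\int_\Omega w-\int_{\partial\Omega}\big(M+\lambda d+P|\nu-\nu_i|\big)w\,dS.\tag{5.2}$$

We combine these inequalities by means of the weights

$$\pi_i=\frac{2^{-i}e^{-b_i/\varepsilon}}{\sum_j2^{-j}e^{-b_j/\varepsilon}}.$$

The monotonicity of $\partial f_K$ gives

$$\sum_iX_i\cdot\nabla\pi_i=-\frac1{2\varepsilon}\sum_{i,j}\pi_i\pi_j(X_i-X_j)\cdot(\nabla b_i-\nabla b_j)\le0.$$

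Apply (5.2) to $\pi_iw$ and sum. The field $z^\varepsilon=\sum\pi_iX_i$ then satisfies (5.2), with $\sum\pi_i|\nu-\nu_i|$ in place of $|\nu-\nu_i|$.

Fix $x$ and $\rho>0$. As $\varepsilon\to0$, the weights at $x$ concentrate on the indices for which $b_i(x)\le b(x)+\rho$.

If $x\in\partial\Omega$, these indices have $t_i(x)\le\rho/\eta$, so $\nu_i\cdot(x'-x)\le\rho/\eta$ for all $x'\in\Omega$. Where the normal at $x$ is unique, $\nu_i$ is therefore close to $\nu(x)$ for small $\rho$. Hence $\sum\pi_i|\nu-\nu_i|\to0$ a.e. on $\partial\Omega$.

If $x\in\Omega$ is a point of differentiability of $b$ and of all the $b_i$, these indices satisfy

$$b(x')\le b(x)+\rho+\nabla b_i(x)\cdot(x'-x),\qquad x'\in\Omega.$$

So $\nabla b_i(x)$ is close to $\nabla b(x)$ for small $\rho$. Since $\partial f_K$ has closed graph and convex values, and $|X_i|\le P$, the distance from $z^\varepsilon$ to $\partial f_K(\nabla b)$ tends to $0$ a.e. Any weak* limit $z$ of a sequence of the $z^\varepsilon$ has the required properties. ∎

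**PROPOSITION 4.** *Assume* (C). *Let $s\in L^1(\Omega)$ and $J(v)=\int_\Omega[f(\nabla v)+sv]\,dx$. Suppose that the infimum $\gamma$ of $J$ over Lipschitz functions with boundary values $\varphi$ is finite. Then there is $h\in L^1(\partial\Omega)$ such that*

$$J(v)+\int_{\partial\Omega}h(v-\varphi)\,dS\ge\gamma\quad\text{for all Lipschitz }v.$$

*Proof.* For $a\ge0$, let

$$\omega(a)=\inf_{\lambda>0}\Big\{(M+\lambda d)a+\int_\Omega(|s|-\lambda)_+\,dx\Big\}.$$

This function is concave and nondecreasing, with $\omega(0)=\omega(0+)=0$. It defines a Lorentz norm on bounded functions on $\partial\Omega$:

$$\|\zeta\|_\omega=\int_0^\infty\omega\big(S\{|\zeta|>c\}\big)\,dc.$$

We claim that

$$\gamma\le J(v)+2\|v-\varphi\|_\omega\quad\text{for all Lipschitz }v.\tag{5.3}$$

We may assume that $J(v)$ is finite. Replacing $v$ by $(1-\theta)v+\theta u_0$, and letting $\theta\downarrow0$ at the end, we may also assume that $\nabla v\in K$ a.e. for some $K$ as above.

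Suppose that $v-\varphi\le c'$ on $\partial\Omega$, and let $0\le c<c'$. With $b$ and $z$ from Proposition 3, put

$$w=\min\{(v-b-c)_+,\ c'-c\}.$$

Almost everywhere, either $\nabla w=0$ or $\nabla(v-w)=\nabla b$. Thus $\nabla(v-w)\in K$ and $f(\nabla v)-f(\nabla(v-w))\ge z\cdot\nabla w$. By (5.1),

$$J(v-w)\le J(v)+(c'-c)\Big[(M+\lambda d)\,S\{v-\varphi>c\}+\int_\Omega(|s|-\lambda)_+\,dx\Big].$$

The boundary values of $v-w$ are $\min\{v,\varphi+c\}$.

Repeat this operation down a fine partition of $[0,\max_{\partial\Omega}(v-\varphi)_+]$, choosing a nearly optimal $\lambda$ at each step. We reach a function with boundary values $\min\{v,\varphi\}$. Up to an arbitrarily small error, $J$ has increased by at most $\|(v-\varphi)_+\|_\omega$. The same argument for $f(-\,\cdot)$, $-s$ and $-\varphi$, which uses the functions $a_y^-$, raises the boundary values to $\varphi$. This proves (5.3).

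By (5.3) and the sandwich form of the Hahn–Banach theorem, there is a linear functional $\Lambda$ on the Lipschitz functions on $\partial\Omega$ such that

$$|\Lambda(\zeta)|\le2\|\zeta\|_\omega,\qquad J(v)+\Lambda(v-\varphi)\ge\gamma.$$

The first inequality makes $\Lambda$ a measure, with $|\Lambda|(U)\le2\omega(S(U))$ for relatively open $U\subset\partial\Omega$. Since $\omega(0+)=0$, it has a summable density $h$. ∎

## 6. Duality

We first establish weak duality for Sobolev functions. For admissible $u$ and a dual field $p$, write $s=\operatorname{div}p$ and $h=-p\cdot\nu$, and put

$$\begin{aligned}\Gamma(u,p)={}&\int_\Omega[f(\nabla u)+f^*(p)-p\cdot\nabla u]\,dx+\int_\Omega[k(x,u)+k^*(x,s)-su]\,dx\\&+\int_{\partial\Omega}[l(x,u)+l^*(x,h)-hu]\,dS.\end{aligned}$$

Each integrand is nonnegative. In the Dirichlet case the boundary integrals are omitted, both here and in the next proof.

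**PROPOSITION 5.** *If $u$ is admissible and $p\in A^1$, then $\Gamma(u,p)\le\Phi(u)+\Psi(p)$. If $l=0$,* (C) *holds, $u$ is admissible with trace $\varphi$, and $p\in B^1$, then $\Gamma(u,p)\le\Phi(u)+\Psi_\varphi(p)$.*

*Proof.* We may assume that the dual value is finite. The dual integrands, which have summable minorants, are then summable. Fix $\xi_0\in\operatorname{int}\operatorname{dom}f$, and in the first case put $u_0(x)=\xi_0\cdot x$. Let $w=u-u_0$.

Suppose first that $w$ is bounded. It suffices to prove

$$\int_\Omega p\cdot\nabla w\,dx+\int_\Omega sw\,dx+\int_{\partial\Omega}hw\,dS\ge0.\tag{6.1}$$

For small $\theta>0$, the vector $\xi_0+\theta\nabla w$ is a convex combination of $\nabla u$ and a vector near $\xi_0$. Hence $H=f(\xi_0+\theta\nabla w)$ is summable.

Assume $0\in\Omega$, and let $w_i$ be a mollification of $t_i^{-1}w(t_ix)$. In the first case take $t_i\uparrow1$. In the second, extend $w$ by zero and take $t_i\downarrow1$, so that $w_i$ has compact support in $\Omega$. If the mollifiers are fine enough, the $w_i$ are smooth near $\bar\Omega$, are uniformly bounded, and converge to $w$ in $W^{1,1}$. We may assume that the functions, their gradients and their traces converge a.e.

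Each $w_i$ gives equality in (6.1). By the inequalities of Fenchel and Jensen,

$$\theta\,p\cdot\nabla w_i\le f^*(p)-p\cdot\xi_0+H_i,$$

where $H_i$ is the corresponding mollification of $H(t_ix)$. Since $H_i\to H$ in $L^1(\Omega)$, Fatou's lemma gives $\int p\cdot\nabla w\ge\limsup\int p\cdot\nabla w_i$. This proves (6.1).

For unbounded $w$, apply this to $u_N=u_0+\max\{-N,\min\{w,N\}\}$. Each integrand of $\Phi(u_N)$ is at most the larger of its values for $u$ and $u_0$. Fatou's lemma therefore gives both $\limsup\Phi(u_N)\le\Phi(u)$ and $\Gamma(u,p)\le\liminf\Gamma(u_N,p)$. ∎

We also need two results of Rockafellar [20, Theorems 2 and 5].

**(F1)** *Under* (B), *the functional $u\mapsto\int k(x,u)\,dx$ is finite and continuous on $L^\infty$. Its conjugate on $(L^\infty)^*$ equals $\int k^*(x,s)\,dx$ for $s\in L^1$, and is $+\infty$ outside $L^1$. The same holds for $l$.*

**(F2)** *Under* (A), *the conjugate of $\xi\mapsto\int_\Omega f(\xi(x))\,dx$ on $C(\bar\Omega;R^n)$ is $I_{f^*}$.*

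**Proof of Theorem 1.** Let $X$ be the set of Lipschitz functions on $\bar\Omega$, restricted in case (b) to those with boundary values $\varphi$. Put $\alpha=\inf_X\Phi$, which is finite. By Proposition 5, it suffices to find a dual field whose value is at most $-\alpha$.

Fenchel's duality theorem [10, Chapter III] and (F1) give summable $s$ and $h$ such that

$$\alpha=\inf_{u\in X}\Big\{\int_\Omega[f(\nabla u)+su]\,dx+\int_{\partial\Omega}hu\,dS\Big\}-\int_\Omega k^*(x,s)\,dx-\int_{\partial\Omega}l^*(x,h)\,dS.$$

If $l=0$, then $h=0$. In case (b) we replace this $h$ by the function supplied by Proposition 4.

Let $\beta$ be the infimum of the expression in braces over *all* Lipschitz $u$. In cases (a) and (b), respectively,

$$\alpha=\beta-\int k^*(x,s)\,dx-\int l^*(x,h)\,dS,\qquad\alpha=\beta-\int k^*(x,s)\,dx-\int h\varphi\,dS.\tag{6.2}$$

The infimum of the same expression over $C^1(\bar\Omega)$ is finite and at least $\beta$. The functional in (F2) is continuous at any constant in $\operatorname{int}\operatorname{dom}f$, and such a constant is a gradient. A second application of Fenchel's theorem therefore gives a measure $q$ on $\bar\Omega$ with

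$$\operatorname{Div}q=s\,dx+h\,dS,\qquad I_{f^*}(q)\le-\beta.$$

In case (a), Theorem 2(a) replaces $q$ by a field $p\in A^1$, and (6.2) gives $\Psi(p)\le-\alpha$.

In case (b), take $p$ and $p'$ from Theorem 2(b), and let $G=f^*$. A mollification $\zeta$ of $u_0$ has its gradient in $K_0\subset\operatorname{dom}f$, so

$$-\int_\Omega(p\cdot\nabla\zeta+s\zeta)\,dx-\int_{\partial\Omega}h\zeta\,dS=\int\nabla\zeta\cdot dp'\le I_{\hat G}(p').$$

Letting $\zeta\to u_0$ and using (1.4), we obtain

$$\int_\Omega[f^*(p)-p\cdot\nabla u_0-su_0]\,dx\le-\beta+\int_{\partial\Omega}h\varphi\,dS.$$

Since $\operatorname{div}p=s$ in $\Omega$, equation (6.2) gives $\Psi_\varphi(p)\le-\alpha$. ∎

**Proof of Corollary 1.** If $u$ and $p$ are optimal, Proposition 5 gives $\Gamma(u,p)=0$, which is equivalent to the stated inclusions. Conversely, suppose that the inclusions hold with $u$ Lipschitz. Then $f(\nabla u)+f^*(p)=p\cdot\nabla u$ is summable, and likewise for $k$ and $l$, so all the integrands are summable. Integration by parts shows that the primal and dual values add up to zero. Proposition 5 now implies that $u$ is a minimizer. ∎

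## 7. Limits of the main theorem

The existence assertion in Theorem 1 does not come with a linear estimate, even for a fixed integrand.

**THEOREM 3.** *Let $n\ge3$ and $\Omega=(-1,1)^n$. There is a function $f$ satisfying* (A) *with the following property. For every $C$ there is $s\in C_c^\infty(\Omega)$ such that the problem with $k(x,u)=s(x)u$ and $l=0$ has a finite infimum, and every dual solution satisfies $\|p\|_1>C\|s\|_1$.*

*Proof.* We take $n=3$; for larger $n$, let nothing depend on the extra variables. Write $\xi'=(\xi_1,\xi_2)$, and put

$$f(\xi)=\frac{|\xi'|^2}{2(1-\xi_3^2)}+\varepsilon\,\xi_1\xi_2\xi_3\quad\text{if }|\xi_3|\le\tfrac12,$$

and $f=+\infty$ otherwise. For $\varepsilon=0$, the Hessian is positive definite on the compact set where $|\xi'|=1$ and $|\xi_3|\le\frac12$. This persists for small $\varepsilon$. Since $f(t\xi',\xi_3)=t^2f(\xi)$, the function $f$ is then convex. Also $f\ge0=f(0)$, so $f^*\ge0=f^*(0)$.

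In cylindrical coordinates, consider $u=\log r+w(\theta,x_3)$. By homogeneity,

$$\nabla f(\nabla u)=r^{-1}(A_re_r+A_\theta e_\theta)+r^{-2}A_3e_3,$$

where $A_r,A_\theta,A_3$ are the components of $\nabla f(e_r+w_\theta e_\theta+w_{x_3}e_3)$ and do not depend on $r$. This field has no divergence for $r>0$, and no flux through $x_3=\pm1$, provided that

$$\partial_\theta A_\theta+\partial_3A_3=0\ \text{ on }S^1\times(-1,1),\qquad A_3=0\ \text{ for }x_3=\pm1.\tag{7.1}$$

For $\varepsilon=0$, the function $w=0$ solves (7.1), and the linearization is the Neumann problem for the Laplacian. Because (7.1) is in divergence form, its left sides always satisfy the compatibility condition of that problem. The implicit function theorem thus gives, for small $\varepsilon$, a solution of mean zero in $C^{2,1/2}$. Its expansion is

$$w=-\varepsilon\,\frac{\sin2\theta\,\sinh2x_3}{4\cosh2}+O(\varepsilon^2),\qquad A_3=\frac\varepsilon2\sin2\theta\Big(1-\frac{\cosh2x_3}{\cosh2}\Big)+O(\varepsilon^2).$$

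Fix a small $\varepsilon>0$ for which $A_3\not\equiv0$ and $|w_{x_3}|\le\frac14$.

Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $0<\delta<\frac12$, put

$$u_\delta=\chi(r/\delta)\,[\log(r/\delta)+w],\qquad q_\delta=\nabla f(\nabla u_\delta)\ \text{ on }\Omega.$$

The divergence of $q_\delta$, and its flux through $x_3=\pm1$, vanish for $r>2\delta$. By scaling, their $L^1$ norms do not depend on $\delta$. Neither does the flux through the other faces. Hence the total variation $N$ of $\operatorname{Div}q_\delta$ is independent of $\delta$, whereas

$$\|q_\delta\|_1\ge\log\frac1{2\delta}\iint|A_3|\,d\theta\,dx_3\to\infty\quad\text{as }\delta\to0.\tag{7.2}$$

Suppose that the assertion fails for some $C>0$, and fix $\delta$. Contracting $q_\delta$ slightly toward the origin and mollifying it, we obtain $q_j\in C_c^\infty(\Omega;R^3)$ with

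$$q_j\to q_\delta\ \text{ in }L^1,\qquad\|\operatorname{div}q_j\|_1\le N,\qquad\int f^*(q_j)\le\int f^*(q_\delta)<\infty.$$

The problem with $s=\operatorname{div}q_j$ has a finite infimum by Proposition 5. It therefore has a dual solution $p_j$ with $\|p_j\|_1\le CN$. Since $\operatorname{Div}p_j=\operatorname{Div}q_j$,

$$0\le\int[f^*(p_j)+f(\nabla u_\delta)-p_j\cdot\nabla u_\delta]\le\int[f^*(q_\delta)+f(\nabla u_\delta)-q_j\cdot\nabla u_\delta]\to0.$$

Along a subsequence, the first integrand tends to $0$ a.e. As $f$ is differentiable at $\nabla u_\delta(x)$, this forces $p_j\to q_\delta$ a.e. Fatou's lemma gives $\|q_\delta\|_1\le CN$, contradicting (7.2). ∎

The following planar examples show that several hypotheses of Theorem 1 cannot simply be omitted.

**EXAMPLE 1** (*interiority cannot replace* (C)). Let $\Omega=(0,2)\times(-1,1)$ and $k=l=0$. Let $f(\xi)=|\xi_2|$ for $|\xi|\le1$, and $f=+\infty$ otherwise. Prescribe the boundary values of

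$$u=\min\{x_1,1\}+\tfrac14(1-x_1)_+x_2^2.$$

One has $|\nabla u|<1$ a.e. For small $\varepsilon>0$, the competitor $u-\varepsilon(1-|x_1-1|)(1-x_2^2)$ has its gradient in a compact subset of $\operatorname{int}\operatorname{dom}f$.

Every admissible competitor $v$ satisfies $v(x_1,0)\le x_1$. Therefore

$$\Phi(v)\ge\int_0^1[v(x_1,1)+v(x_1,-1)-2v(x_1,0)]\,dx_1\ge\Phi(u),$$

and $u$ is a minimizer. But (1.3) would force $p=(0,\operatorname{sign}x_2)$ for $x_1<1$, and the divergence of this field is singular.

**EXAMPLE 2** (*a nonconvex domain*). Let

$$\Omega=\{|x_1|<2,\ |x_2+\sin(\pi x_1/2)|<1\},$$

and let $f$ be the indicator of $\{|\xi_1|\le1,\ \xi_2\le1\}$. Take $l=0$ and $k(x,u)=(1_Q-1_{-Q})u$, where $Q=(-2,-2+a)\times(-a,0)$ and $a>0$ is small.

Each $x\in Q$ is joined to $-x$ in $\bar\Omega$ by a path going up to the axis $x_2=0$, along it, and up again. Hence $\Phi\ge-(4+2a)a^2$ on Lipschitz functions, and by mollification on all admissible functions.

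A dual field with finite value must have $p_2\ge0$. Test its divergence with the function equal to $0$ for $x_1\le-1$, to $1$ for $x_1\ge1$, and to $\min\{1,((x_1+1)/2-x_2/\varepsilon)_+\}$ in between. This function is Lipschitz on $\Omega$, and we obtain

$$a^2\le\tfrac12\int_{\{|x_2|<\varepsilon\}}|p_1|\,dx$$

for every $\varepsilon>0$. No summable field has this property.

**EXAMPLE 3** (*dependence on $x$, and vector-valued unknowns*). On $\Omega=(-1,1)^2$, put

$$u=x_1(1-x_2^2/4),\qquad t=(1-|x_2|)\operatorname{sign}(x_2)\sin\pi x_1,\qquad s=-\sin\pi x_1.$$

Then $|\nabla u|<1$ for $x_2\ne0$, and $\partial_1u=1$ for $x_2=0$. Integration by parts shows that, whenever $|\nabla v|\le1$,

$$\int_\Omega[t\,\partial_2(v-u)+s(v-u)]\,dx=\frac2\pi\int_{-1}^1(1+\cos\pi x_1)\big(1-\partial_1v(x_1,0)\big)\,dx_1\ge0.\tag{7.3}$$

By (7.3) and the subgradient inequality, $u$ minimizes

$$\int_\Omega\big[\,|t(x)|\,|\partial_2v+x_1x_2|+sv\big]\,dx\quad\text{subject to }|\nabla v|\le1.$$

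This integrand is Lipschitz in $x$. The only candidate in (1.3) is $p=(0,t)$, whose divergence has a singular part.

Similarly, the pair $(u,\,x_1^2x_2/4)$ minimizes

$$\int_\Omega\big[\,|\partial_2v+\partial_1\bar v|+sv+(\partial_1t)\bar v\big]\,dx\quad\text{subject to }|\nabla v|\le1,$$

where the gradient term does not depend on $x$. The two dual fields would have the form $(0,\tau)$ and $(\tau,0)$. The equation and natural boundary condition for the second force $\tau=t$, and the equation for the first then fails.

We do not know whether Theorem 1 extends to jointly convex integrands $L(u,\nabla u)$, or whether the linear estimate excluded by Theorem 3 holds when $n=2$.
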